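# FedGame without Score Comparability: Sharp Robustness Guarantees against Backdoor Attacks in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGame (Jia et al., NeurIPS 2023) defends federated learning against backdoors by weighting each client with a score computed from the local models. Its robustness theorem bounds the distance between the attacked and clean global models. However, the theorem *assumes* that the two runs use nearly the same weights in every round. We show that it is false without this assumption, and that an arbitrarily small randomization of the server's comparison thresholds makes the assumption unnecessary.

Suppose every client may poison a fraction $\varepsilon$ of its data in every round. With cached random thresholds, the two models stay within $O(\varepsilon)$ at all times, against all attacks at once, except with probability $O(\varepsilon)$. With a single random threshold and no memory, the failure probability is $O(\varepsilon^a)$, and the optimal exponent is $a=e^{-(1+o(1))h}$. Here $h=\ln N/\ln(1/\rho)$, where $N$ counts the possible weight vectors and $\rho$ is the contraction factor of a gradient step. We give nearly matching lower bounds for both guarantees, and an asymptotically exact form of the original bound.

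## 1 Introduction

In federated learning (FL), a server builds a global model from updates that clients compute on private data. A compromised client can plant a backdoor by training on mislabeled examples that carry a trigger. FedGame, proposed by Jia et al. [11], responds by recovering a candidate trigger in each round, scoring the local models against it, and averaging the updates with the normalized scores as weights.

The main theorem of [11, Theorem 5.4] compares the attacked run with the run in which nobody attacks. Write $\alpha_i^t$ and $\beta_i^t$ for the weights of client $i$ in these runs, and $r^t$ for the sum of the poisoning ratios in round $t$. Besides conditions on the loss and the learning rate, the theorem requires *score comparability*:

$$(1-r^t)\beta_i^t\le\alpha_i^t\le(1+r^t)\beta_i^t\qquad\text{for all } i,t. \tag{1}$$

This condition concerns the very trajectories that the theorem compares. Moreover, the weights of FedGame take finitely many values, so for small $r^t$ it says that the attack never changes a weight. The scores are discontinuous and feed back into the model. One altered score could therefore change the rest of training.

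In this work, we prove that the weights do not change, with a quantified probability and over an infinite horizon. The only modification to FedGame is that the comparisons made while scoring use thresholds of size $O(\sigma)$ in place of zero, for any chosen $\sigma>0$. No noise is added to the model. Our contributions are the following.

- **A linear guarantee without (1).** With cached thresholds, both the deviation and the failure probability are linear in the poisoning level (Theorem 5.5).
- **The optimal exponent without memory.** With one threshold drawn before training, the guarantee holds with exponent $e^{-h-O(\sqrt h\ln 2h)}$ (Theorem 5.6). This is our main technical result.
- **Lower bounds.** For every contraction factor, this exponent cannot exceed $e^{-h+O(1)}$, and the sensitivity factor in the linear guarantee is nearly optimal (Theorem 5.7). Unmodified FedGame admits no such guarantee.
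- **A sharp conditional bound.** Under (1), we replace the square-root dependence in [11] by a linear one with the exact leading constant (Theorem 5.4).

## 2 Related Work

**Guarantees against Poisoning in FL.** The closest result is [11, Theorem 5.4]. CRFL [20] certifies predictions by clipping and perturbing the global model, with prescribed aggregation weights. Peng et al. [18] show that the plain mean is order-optimal under label poisoning when the data are sufficiently heterogeneous. FedBBA [19] is a later game-theoretic defense with an equilibrium analysis. When the weights are prescribed, closeness of trajectories follows from the contraction argument of Hardt et al. [8], on which our Lemma 5.3 and Theorem 5.4 rest.

Boudou et al. give tight stability bounds for robust aggregation with a faulty minority [1]. They also show that only positively affine aggregation always preserves monotonicity [2], so the contraction argument does not extend to adaptive weights in general. We know of no published bound for FedGame's discontinuous scores that is uniform in time, vanishes with the poisoning level, and avoids (1).

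**Piecewise Contractions.** A round of FedGame selects one of finitely many contractions. Maps of this kind can have positive entropy [14]. Typical ones are known to be asymptotically periodic on the interval [17], in a topologically generic sense [10], and under entropy and transversality hypotheses [7]. From this literature we take the strategy of counting itineraries to keep orbits away from discontinuities. Those results are qualitative, whereas a robustness guarantee needs a rate that is uniform over instances.

**Random Thresholds and Broadcasting.** Random thresholds are a standard tool for replicability [9]. Our cache combines them with memoization, as in [4], and with hysteresis [16]. The exponent $e^{-h}$ comes from a connection with video broadcasting. Our hard instance adapts harmonic broadcasting [13] and its subchannel form [6]. Our upper bound adapts the entropy argument behind the optimality of such schedules [5].

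## 3 Background and Threat Model

**Federated Learning.** We use the full-gradient setting analyzed in [11]. There are $n$ clients with clean datasets $\mathcal D_i$. Global models lie in a compact convex set $\mathcal X$ with nonempty interior. Let $\mathcal L_i^t$ be the average of the loss $\ell(\mathbf z;\cdot)$ over the examples that client $i$ uses in round $t$. The local and global models are

$$\Theta_i^t=\Theta^t-\eta_l\nabla\mathcal L_i^t(\Theta^t),\qquad \Theta^{t+1}=\Pi_{\mathcal X}\Big(\Theta^t-\eta\sum_i\alpha_i^t\nabla\mathcal L_i^t(\Theta^t)\Big).$$

The projection $\Pi_{\mathcal X}$ has no effect when the iterates stay in $\mathcal X$, which is the case considered in [11].

FedGame sets $\alpha_i^t=p_i^t/\sum_jp_j^t$. The score $p_i^t$ is the fraction of a server dataset $\mathcal D_s$ that $\Theta_i^t$ does not assign to the recovered target class once the recovered trigger is applied. If all scores vanish, we use uniform weights.

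**Threat Model.** In round $t$, client $i$ may add $r_i^t|\mathcal D_i|$ arbitrary examples to $\mathcal D_i$. An attack has *level* $\varepsilon>0$ if $r_i^t/(1+r_i^t)\le\varepsilon$ for all $i,t$. All clients may be compromised, the poison may change in every round, and the attacker may know the server's randomness.

The *clean run* has no poison and uses the same initial model and randomness. Its models and weights are $\Theta_c^t$ and $\beta^t$. As in [11], we put $r^t=\sum_ir_i^t$ and $\gamma^t=M\sum_i\alpha_i^tr_i^t$, where $M$ is the gradient bound in Assumption 5.2.

## 4 Methodology

**Overview.** We describe a scoring procedure through the comparisons it makes, and then give two ways to choose their thresholds.

### 4.1 Scoring by Comparisons

A *comparison rule* consists of $J$ real-valued *tests* of the tuple of local models. Each test is $K$-Lipschitz for the distance $\max_i\|\Theta_i-\Theta_i'\|$. Its *outcome* is 1 if its value exceeds its threshold, and 0 otherwise. The weights are an arbitrary fixed function of the $J$ outcomes. In the unmodified rule, all thresholds are zero.

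FedGame has this form when the logits are Lipschitz, the candidate trigger for each class is Lipschitz in the local models, and the class is chosen by comparing trigger norms. The tests are the differences of trigger norms and the logit margins for each client, class and server example.

Any other deterministic scoring routine becomes a comparison rule with $K=1$ if it is applied to local models rounded to a grid. The tests are then the differences between coordinates and grid values.

### 4.2 Randomizing the Thresholds

Fix $\sigma>0$. With $\mu$ and $M$ as in Section 5, define the contraction factor and the sensitivity by

$$\rho=1-\eta\mu,\qquad \Lambda=\max\{1,\ 2KM/(\mu\sigma)\}.$$

**Fixed Threshold.** The server draws one $\tau$ uniformly from $[0,\sigma)$ and uses it for all tests in all rounds.

**Cached Thresholds.** Let $k$ be the least positive integer with $2\Lambda\rho^k\le1$. The *key* of round $t$ is the list of weight vectors used in the preceding $\min\{t,k\}$ rounds.

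1. For a new key, the server draws a fresh uniform $\tau\in[0,\sigma)$, uses it for all tests, and stores it with the outcomes.
2. For a repeated key, a test uses threshold $\tau-\sigma$ if its stored outcome is 1, and $\tau+\sigma$ otherwise.

Both versions evaluate every test in every round. A test whose value exceeds $2\sigma$ in magnitude has the same outcome as in the unmodified rule.

## 5 Theoretical Analysis

We keep the two assumptions of [11] on the loss. They cannot both hold on all of Euclidean space, so we impose them on $\mathcal X$.

**Assumption 5.1.** For each example $\mathbf z$, the function $\ell(\mathbf z;\cdot)$ is $\mu$-strongly convex on $\mathcal X$ and its gradient is $L$-Lipschitz there.

**Assumption 5.2.** For each example $\mathbf z$ and each $\Theta\in\mathcal X$, we have $\|\nabla\ell(\mathbf z;\Theta)\|\le M$.

These assumptions, together with $0<\eta<1/L$, are in force throughout.

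**Lemma 5.3** (Deviation in One Round). *Let $\varepsilon^t=\sum_i\big(\beta_i^t-\alpha_i^t/(1+r_i^t)\big)_+$. Then*

$$\|\Theta^{t+1}-\Theta_c^{t+1}\|\le\rho\|\Theta^t-\Theta_c^t\|+2\eta M\varepsilon^t.$$

*Proof sketch.* The two runs take gradient steps on data distributions whose total variation distance is at most $\varepsilon^t$. See Appendix A.1. □

**Theorem 5.4** (Sharp Guarantee under Comparability). *Suppose that (1) holds, and that $r^t\le r$ and $\gamma^t\le\gamma$ for all $t$. Then for every $t$,*

$$\|\Theta^t-\Theta_c^t\|\le\frac1\mu\min\Big\{rM+2\gamma,\ \frac{2rM}{1+r}\Big\}.$$

*For rational $r\in(0,1)$ and rational $\gamma/M$, some data and weights satisfying the hypotheses attain this bound within a factor $1+3r$ as $t\to\infty$.*

*Proof sketch.* We bound $\varepsilon^t$ in two ways and iterate Lemma 5.3. See Appendix A.2. □

In comparison, [11] requires $\mu>2\gamma$ and $\eta<(\mu-2\gamma)/(L^2+2L\gamma)$. Its limiting bound is

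$$\frac{\sqrt{2\eta\gamma(1+\eta L+2\eta\gamma)}+2\eta rM}{1-\sqrt{1-\eta\mu+2\eta\gamma+\eta^2L^2+2\eta^2L\gamma}}\ \ge\ \frac{2rM+\sqrt{2\gamma/\eta}}{\mu},$$

where the inequality holds because the denominator is at most $\eta\mu$.

We now remove (1). From here on, the weights come from a comparison rule and $0<\eta_l\le1/L$. For a given value of the server's randomness, call the defense *$\varepsilon$-stable* if every attack of level $\varepsilon$ gives $\alpha^t=\beta^t$ for all $t$. By Lemma 5.3, every such attack then satisfies

$$\sup_{t\ge0}\|\Theta^t-\Theta_c^t\|\le\frac2\mu\min\Big\{\varepsilon M,\ \sup_t\gamma^t\Big\}. \tag{2}$$

Let $N\ge2$ bound the number of weight vectors that occur in clean runs, over all values of the randomness. For FedGame one may always take $N=(|\mathcal D_s|+1)^n$. Put

$$h=\max\{1,\ \ln N/\ln(1/\rho)\}.$$

**Theorem 5.5** (Linear Guarantee). *Use cached thresholds, and let $Q$ be the number of distinct keys in the clean run. The defense is $\varepsilon$-stable, and hence satisfies (2), outside an event of probability at most*

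$$2J\Lambda\,\mathbb E[Q]\,\varepsilon\ \le\ 2JN(2\Lambda)^{h+1}\varepsilon.$$

*Proof sketch.* Two rounds with the same key have nearly equal clean models. A test can therefore be close to its threshold only at a new key, where the threshold is fresh. See Appendix A.3. □

If the clean weights are constant from round $T_0$ on, then $Q\le T_0+k+1$, and $k\le1+\ln(2\Lambda)/(\eta\mu)$. The first bound is then polynomial in $\mathbb E[T_0]$ and the other parameters.

A fixed threshold is harder to analyze. The trajectory depends on $\tau$, and it has infinitely many rounds in which to steer a test toward $\tau$.

**Theorem 5.6** (Guarantee without Memory). *Use a fixed threshold. The defense is $\varepsilon$-stable, and hence satisfies (2), outside an event of probability at most $C\varepsilon^a$, where*

$$a=\exp\big(-h-c_0\sqrt h\,\ln(2h)\big).$$

*Here $c_0$ is an absolute constant and $C$ depends only on $N,J,\rho,\Lambda$.*

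*Proof sketch.* If a test comes very close to $\tau$, then the last $s$ weight vectors locate $\tau$ to precision about $\rho^s$, simultaneously for many $s$. Repeating this information uses up entropy at a rate given by a harmonic sum. Once that sum passes $h$, too few weight sequences remain to approach a typical $\tau$. See Appendix A.4. □

The last theorem shows that $h$ is the right parameter in both guarantees.

**Theorem 5.7** (Lower Bounds). *For each $\rho\in(0,1)$ there is $c_\rho$ such that the following hold for all sufficiently large $N$. All instances have $\mu=L=\sigma=1$, $M=3$ and $\eta=1-\rho$. They have $J=n$, depending only on $N$ and $\rho$, and use FedGame scores with a fixed trigger and one server example.*

*(a) Consider any policy that chooses thresholds in $[-\sigma,2\sigma]$ from its own randomness, the problem constants and earlier test values. For arbitrarily large $\Lambda$ and every $\varepsilon\in\{1/2,1/3,\dots\}$, there is an instance on which, with probability at least*

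$$c\min\{1,\ \Lambda^{h-c_\rho}\varepsilon\},$$

*some attack of level $\varepsilon$ achieves $\sup_t\|\Theta^t-\Theta_c^t\|\ge c$. Here $c=c(N,\rho)>0$.*

*(b) For each $a>e^{-h+c_\rho}$ there is $K$ with the following property. For arbitrarily small $\varepsilon$, there are an instance and an attack of level $\varepsilon$ such that every fixed threshold $\tau\in[0,\varepsilon^a)$ gives*

$$\liminf_{t\to\infty}\|\Theta^t-\Theta_c^t\|\ge1/n.$$

*Both attacks add one example in one round.*

*Proof sketch.* The global model records which clients were recently accepted. In (a), this record drives a long counter. In (b), it stores binary digits of $\tau$, each of which is rewritten before it fades. See Appendix A.5. □

Thus, for every fixed $\rho$, the optimal exponent for a fixed threshold is $e^{-(1+o(1))h}$ as $N\to\infty$. The case $\tau=0$ of (b) is unmodified FedGame. It shows that (1) cannot simply be deleted from the theorem of [11].

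## 6 Conclusion and Future Work

Small random thresholds turn the score comparability assumption of FedGame into a conclusion. Caching gives a linear guarantee, while a single threshold gives the sharp exponent $e^{-(1+o(1))h}$.

Like the original theorem, these results concern full gradients and strongly convex losses, and they do not assert that large attacks are detected. The worst-case bounds are weak when $h$ is large. Theorem 5.7 shows that this is unavoidable for general Lipschitz classifiers, but its classifiers are artificial. Better rates for specific architectures, stochastic gradients, and the second-order term in the exponent remain open.

## A Complete Proofs

Throughout, $\log$ and entropies are in base 2, and $\lambda=\log(1/\rho)$.

### A.1 Proof of Lemma 5.3

**Lemma A.1.** *Let $0<\zeta\le1/L$. For a finitely supported distribution $P$ on examples, put $G_P(\Theta)=\Theta-\zeta\,\mathbb E_P\nabla\ell(\mathbf z;\Theta)$. For $\Theta,\Theta'\in\mathcal X$,*

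$$\|G_P(\Theta)-G_{P'}(\Theta')\|\le(1-\zeta\mu)\|\Theta-\Theta'\|+2\zeta M\,\mathrm{TV}(P,P').$$

*Proof.* Assumption 5.2 gives $\|G_P(\Theta)-G_{P'}(\Theta)\|\le2\zeta M\,\mathrm{TV}(P,P')$. If the averaged loss is twice differentiable, the Jacobian of $G_{P'}$ is symmetric with eigenvalues in $[0,1-\zeta\mu]$. Integrating along a segment shows that $G_{P'}$ is $(1-\zeta\mu)$-Lipschitz. The general case follows by mollification for interior points, and then by continuity. □

The global updates are projected gradient steps on the weighted mixtures of the clients' datasets. Both mixtures contain the uniform distribution on $\mathcal D_i$ with coefficient at least $\min\{\beta_i^t,\alpha_i^t/(1+r_i^t)\}$. These coefficients sum to $1-\varepsilon^t$, so the total variation distance is at most $\varepsilon^t$. Lemma A.1 and nonexpansiveness of the projection finish the proof. □

### A.2 Proof of Theorem 5.4

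We omit the round index on weights and ratios. By (1),

$$\varepsilon^t\le\sum_i(\beta_i-\alpha_i)_++\sum_i\alpha_ir_i\le r/2+\gamma/M.$$

Next, let $A$ index the positive terms of $\varepsilon^t$. Since $\beta_i\ge\alpha_i/(1+r)$ and $r_i\le r$,

$$\varepsilon^t=1-\sum_{i\notin A}\beta_i-\sum_{i\in A}\frac{\alpha_i}{1+r_i}\le\frac r{1+r}.$$

Let $\varepsilon_\star$ be the smaller of the two bounds. Induction with Lemma 5.3 gives distance at most $2M\varepsilon_\star/\mu$, as claimed.

For sharpness, take three clients with

$$\beta=(\tfrac12,\tfrac12,0),\qquad\alpha=(\tfrac{1-r}2,\tfrac{1+r}2,0).$$

Let $r_1=\min\{r,\gamma/(\alpha_1M)\}$, $r_2=0$ and $r_3=r-r_1$. Put $\varepsilon'=r/2+\alpha_1r_1/(1+r_1)$. If $r_1=r$, then $\varepsilon'=r/(1+r)$. Otherwise $\alpha_1r_1=\gamma/M$. In both cases $\varepsilon'\ge\varepsilon_\star/(1+r)$.

Let $\ell(z;\Theta)=\frac\mu2(\Theta-z)^2$ and $z_0=M/(\mu(1+2\varepsilon'))$. Take $\mathcal X=[0,2\varepsilon'z_0]$ and $\Theta^0=0$. Place the clean data of client 1 at $-z_0$, and all other data, including the poison, at $z_0$. All hypotheses hold. The clean model stays at 0, while the attacked model converges to

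$$2\varepsilon'z_0\ge\frac{2M\varepsilon_\star}{\mu(1+r+2\varepsilon_\star)}\ge\frac{2M\varepsilon_\star}{\mu(1+3r)}.\qquad\square$$

### A.3 Proof of Theorem 5.5

Strong convexity and the gradient bound give $\operatorname{diam}\mathcal X\le2M/\mu$. Let $F_w$ be the clean global update with weight vector $w$. Let $\psi_j(\Theta)$ be the value of test $j$ on the clean local models computed from $\Theta$. By Lemma A.1, $F_w$ is $\rho$-Lipschitz and $\psi_j$ is $K$-Lipschitz. Hence, for any composition $F$ of $t$ clean updates,

$$|\psi_j(F\Theta)-\psi_j(F\Theta')|\le\Lambda\sigma\rho^t\qquad(\Theta,\Theta'\in\mathcal X). \tag{3}$$

The *margin* of a clean round is the least distance between a test value and its threshold.

**Lemma A.2.** *With either fixed or cached thresholds, if every clean round has margin greater than $\Lambda\sigma\varepsilon$, then the defense is $\varepsilon$-stable.*

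*Proof.* Fix an attack of level $\varepsilon$ and put $\Delta=2M\varepsilon/\mu$. Suppose that all outcomes before round $t$ agree in the two runs and that $\|\Theta^t-\Theta_c^t\|\le\Delta$. The thresholds of round $t$ then agree.

By Lemma A.1, corresponding local models differ by at most $(1-\eta_l\mu)\Delta+2\eta_lM\varepsilon=\Delta$. Test values therefore differ by at most $K\Delta\le\Lambda\sigma\varepsilon$, so the outcomes and weights agree. Now $\varepsilon^t\le\varepsilon$, and Lemma 5.3 bounds the next distance by $\Delta$. The claim follows by induction. □

We may assume $\Lambda\varepsilon<1/2$, since otherwise the theorem is trivial. Keys shorter than $k$ never repeat. At a repeated key in the clean run, (3) shows that each test is within $\sigma/2$ of its value at the key's first occurrence. Its threshold has moved away from that value by $\sigma$. The margin is thus at least $\sigma/2>\Lambda\sigma\varepsilon$.

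Whether an $s$-th new key appears, and the test values when it does, depend only on the first $s-1$ draws. So the probability that it appears with margin at most $\Lambda\sigma\varepsilon$ is at most $2J\Lambda\varepsilon\Pr[Q\ge s]$. Summing over $s$ and applying Lemma A.2 gives the first bound.

Minimality of $k$ gives $\rho^{-(k-1)}\le2\Lambda$, and $N\le\rho^{-h}$. Hence $Q\le k+N^k\le2N(2\Lambda)^h$, which gives the second bound. □

### A.4 Proof of Theorem 5.6

An *$s$-cell* is a half-open dyadic subinterval of $[0,\sigma)$ of length $\sigma2^{-\lfloor\lambda s\rfloor}$. This length is at least $\sigma\rho^s$. Let $I_s$ be the $s$-cell containing $\tau$.

Let $W(k,I)$ be the set of words of $k$ consecutive weight vectors that occur, at any position, in a clean run with threshold in $I$. For a word $w=(w_0,w_1,\dots)$, put $y_t(w)=F_{w_{t-1}}\cdots F_{w_0}\Theta^0$. By (3), at any occurrence of $w$, the value of test $j$ after its first $t$ symbols is within $\Lambda\sigma\rho^t$ of $\psi_j(y_t(w))$.

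Fix

$$b=\lceil\sqrt h\rceil+3,\qquad m=\lceil3e^{b+1}\rceil,\qquad R=bm.$$

Then $b\ge4$, $R\le9be^b$, and

$$\sum_{i=2}^m\frac1{i+1}\ge\ln\frac{m+2}3\ge b+1. \tag{4}$$

For a multiple $k$ of $b$, call $\tau$ *$(k,x)$-good* if $|W(k,I_{k/b})|\le\rho^{-xk}$. Every $\tau$ is $(k,h)$-good. The next lemma lowers $x$ at the cost of increasing $k$.

**Lemma A.3.** *Let $x\ge1/4$, and put*

$$f=\frac{(1-2/b)x}{x+b},\qquad x'=x-bf=x(2/b+f).$$

*Let $k$ be a multiple of $b$ with $\lambda k\ge8b$, and let $B=Jk(4\Lambda+2)$. The probability that $\tau$ is $(k,x)$-good but not $(Rk,x')$-good is at most $8B\rho^{k/(11b^2)}$.*

*Proof.* Put $\nu=\lambda k$. Condition on a cell $I=I_{k/b}$ for which $\mathcal A=W(k,I)$ has at most $2^{x\nu}$ elements. For an $mk$-cell $I'\subseteq I$, each $w\in W(Rk,I')$ consists of $R$ blocks from $\mathcal A$.

For $v\in\{m+1,\dots,R\}$, call block $v$ *critical* if

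$$\operatorname{dist}\big(\psi_j(y_t(w)),I'\big)\le\Lambda\sigma\rho^{mk}$$

for some test $j$ and some $t$ with $(v-1)k\le t<vk$. Call $w$ *dense* for $I'$ if it has more than $fR$ critical blocks.

*Step 1: words that are not dense.* Consider a noncritical block with $v>m$. By (3), each actual test value in this block lies on the same side of $I'$ as $\psi_j(y_t(w))$. Each symbol of the block is therefore determined by $I'$ and the preceding symbols.

So a word is determined by its first $m$ blocks and by the positions and contents of its critical blocks. The number of words that are not dense is at most

$$2^R\,2^{x\nu(m+fR)}=2^{R-x\nu m}\,2^{x'\nu R}\le\tfrac12\,2^{x'\nu R},$$

because $x\nu m\ge2R$.

It remains to bound the fraction $p$ of cells $I'\subseteq I$ that have more than $\frac122^{x'\nu R}$ dense words. Suppose $p>0$. Draw $Y_m$ uniformly among these cells, and then draw $X=(X_1,\dots,X_R)$ uniformly among its dense words. Thus

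$$H(X\mid Y_m)\ge x'\nu R-1. \tag{5}$$

For $1\le i\le m$, let $Y_i$ be the $ik$-cell containing $Y_m$. Let $\pi_v$ be the probability that block $v$ is critical, with $\pi_v=0$ for $v\le m$. The average of the $\pi_v$ is at least $f$.

*Step 2: windows reveal the threshold.* Fix $2\le i\le m$, and put $n_i=\lfloor i\nu\rfloor-\lfloor(i-1)\nu\rfloor\ge\nu-1$. Given $Y_{i-1}$, there are $2^{n_i}$ possible cells $Y_i$.

The entropy of $Y_m$ falls short of that of a uniform $mk$-cell in $I$ by $\log(1/p)$. The chain rule splits this deficit into nonnegative terms, one for each level. Hence

$$H(Y_i\mid Y_{i-1})\ge n_i-\log(1/p).$$

Let $V_v=(X_{v-i},\dots,X_v)$, with indices modulo $R$. If block $v$ is critical, this window does not wrap around. By (3), $Y_i$ is then within $2\Lambda\sigma\rho^{ik}$ of one of the $Jk$ numbers $\psi_j(y_t(V_v))$ with $ik\le t<(i+1)k$. So $Y_i$ belongs to a list of at most $B$ cells determined by $V_v$.

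Conditioning on whether block $v$ is critical gives

$$H(Y_i\mid Y_{i-1},V_v)\le1+\log B+(1-\pi_v)n_i.$$

Subtracting and averaging over $v$ bounds the mutual information:

$$\frac1R\sum_v\mathrm I(V_v;Y_i\mid Y_{i-1})\ge\iota:=f\nu-\log(4B/p). \tag{6}$$

*Step 3: summing over scales.* For a random variable $Y$ and $0\le s\le R$, let $H_s(Y)$ be the average entropy, given $Y$, of the $R$ cyclic windows of $s$ blocks. The increments

$$H_{s+1}(Y)-H_s(Y)=\frac1R\sum_vH(X_v\mid X_{v-s},\dots,X_{v-1},Y)$$

are nonincreasing in $s$, and $H_0(Y)=0$. Thus $H_s(Y)/s$ is nonincreasing. This is the sliding-window inequality of [12].

Put $u_i=H_{i+1}(Y_i)/(i+1)$, so that $u_1\le x\nu$. Since $Y_i$ determines $Y_{i-1}$, (6) gives

$$u_i\le\frac{H_{i+1}(Y_{i-1})-\iota}{i+1}\le u_{i-1}-\frac\iota{i+1}.$$

By (5), $u_m\ge H(X\mid Y_m)/R\ge x'\nu-1$. Summing over $i$ and using (4), we obtain $\iota\le(bf\nu+1)/(b+1)$. The definition of $\iota$ now yields

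$$p\le8B\,2^{-f\nu/(b+1)}.$$

Finally, $f\ge1/(8b+2)$, and $(8b+2)(b+1)\le11b^2$ for $b\ge4$. □

**Iteration.** Start at $x=h$ and apply $x\mapsto x'$ until $x\le1/4$. Let $T$ be the number of steps. Each step decreases $x/b+\ln x$ by at least

$$(x-x')(1/b+1/x)=1-2/b.$$

Hence $(T-1)(1-2/b)\le h/b+\ln(4h)$, which gives $T\le h/b+5+2\ln(4h)$. Since $\ln R\le b+\ln(9b)$,

$$T\ln R\le h+O\big(\sqrt h\ln(2h)\big). \tag{7}$$

Put $u=\Lambda\varepsilon$. By enlarging $C$, we may assume $u<1$. Let $k_0$ be the largest nonnegative multiple of $b$ with $u\le\rho^{2hR^Tk_0}$, and put $k_*=R^Tk_0$. We claim that

$$\Pr[\text{some clean round has margin at most }u\sigma]\le C_1\rho^{k_0/(12b^2)}, \tag{8}$$

where $C_1$ depends only on $N,J,\rho,\Lambda$. If $\lambda k_0<8b$, this is trivial with $C_1\ge2$. Otherwise we bound three events.

1. *The threshold is not $(k_*,1/4)$-good.* Apply Lemma A.3 with $k=k_0,Rk_0,\dots,R^{T-1}k_0$. The quantity $k\rho^{k/(132b^2)}$ is bounded in $k$, so the total probability is at most a constant times $\rho^{k_0/(12b^2)}$.

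2. *The threshold is good, and a round $t\ge k_*$ has margin at most $u\sigma$.* Condition on $I_{k_*/b}$. By (3) and $u\le\rho^{k_*}$, the threshold lies within $(\Lambda+1)\sigma\rho^{k_*}$ of some $\psi_j(y_{k_*}(w))$ with $w\in W(k_*,I_{k_*/b})$. There are at most $J\rho^{-k_*/4}$ such numbers, and they depend only on the cell. The cell has length at least $\sigma\rho^{k_*/4}$, so the probability is at most $2J(\Lambda+1)\rho^{k_*/2}$.

3. *A round $t<k_*$ has margin at most $u\sigma$.* The models in these rounds belong to a set of at most $N^{k_*}$ points that does not depend on $\tau$. The probability is at most $2JuN^{k_*}\le2J\rho^{hk_*}$.

This proves (8). Maximality of $k_0$ gives $\rho^{k_0}<\rho^{-b}u^{1/(2hR^T)}$. Lemma A.2 therefore proves the guarantee with exponent $1/(24b^2hR^T)$. By (7), this is at least the stated $a$ for a suitable absolute constant $c_0$. □

### A.5 Proof of Theorem 5.7

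We use two classical facts. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [15]. Over an alphabet of size $A$, there is a cyclic *de Bruijn sequence* of length $A^q$ that contains each word of length $q$ exactly once [3].

**Clients.** Put $\delta=(1-\rho)/3$, and choose a positive integer $P$ with $\rho/(1-\rho^P)\le\rho+\delta$. Set

$$d=\lfloor\log(N/(4P))\rfloor,\qquad c_\rho=\log(8P)/\lambda.$$

For large $N$ we have $d\ge1$ and $d/\lambda\ge h-c_\rho>0$. There are three kinds of clients:

- $P$ clients on each of the *tracks* $0,\dots,d$;
- two clients named *stop* and *flag*;
- $n_0$ *idle* clients, where $n_0/(n_0+d+1)\ge1-\delta$.

Each non-idle client $i$ has its own coordinate and holds $1/\varepsilon-1$ copies of the basis vector $z_i=e_i$. Idle clients hold $z_i=0$. One further coordinate, with basis vector $e_\star$, is reserved for the trigger.

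Let $\ell(z;\Theta)=\frac12\|\Theta-z\|^2$, let $\mathcal X$ be the unit ball, and take $\Theta^0=0$ and $\eta_l=3/4$. All examples will have norm at most $\sqrt2$, so $M=3$ is valid.

A client is *active*, with score 1, if $\phi(\Theta_i)$ is at most its threshold. Otherwise its score is 0. This is the FedGame score for one server example whose triggered logit margin is $\phi$. Idle clients will always be active.

During rounds $0,\dots,T-1$, each track sends one bit per round. It sends 1 in round $t$ by activating its client numbered $t\bmod P$, and sends 0 by activating none. Stop and flag are inactive in these rounds. We regard all bits before round 0 as zero.

**Separation.** Put $\omega=\eta/n_0$ and $\kappa=\delta\omega$. A round multiplies the model by $\rho$ and adds between $(1-\delta)\omega$ and $\omega$ to the coordinate of each active non-idle client. Align two histories of this kind at their ends. Then

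$$\text{histories that differ within their last } s \text{ rounds give models at distance at least }\kappa\rho^s. \tag{9}$$

Indeed, take the most recent difference, and a client that is active there in only one history. Just after that round, its coordinate is at least $(1-\delta)\omega$ in that history. In the other it is at most $\omega\rho/(1-\rho^P)$, since its activations are at least $P$ rounds apart. The gap is at least $\kappa$, and each later round multiplies it by $\rho$.

**Termination.** In round $T$ of the clean run, only stop, flag and the idle clients will be active. Among the models in $\mathcal X$ with $\Theta_\star=0$, define

$$E_1=\{\Theta_{\rm stop}\ge\eta/n,\ \Theta_{\rm flag}\ge\eta/n\},\qquad E_0=\{\Theta_{\rm stop}\ge\eta/n,\ \Theta_{\rm flag}=0\}.$$

On $E_1$, prescribe test value $-2$ for stop, flag and the idle clients, and 3 for the rest. On $E_0$, do the same except that flag has value 3. Each region is invariant for all thresholds in $[-1,2]$. The regions are at distance at least $\eta/n$ from each other and from all models with $\Theta_{\rm stop}=0$.

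**The Classifier.** Suppose we prescribe each client's test value on the models of rounds $0,\dots,T$ as a $K_0$-Lipschitz function with values in $[-2,3]$, the same for all idle clients. Clean local models have the form $\frac14\Theta+\frac34z_i$, so those with different $z_i$ are at least $1/4$ apart.

All prescriptions together therefore define one $(4K_0+20n/\eta)$-Lipschitz function of the local model. Extend it to a function $\phi_0$ on $e_\star^\perp$, and set

$$\phi(v)=\phi_0(v-v_\star e_\star)+\tfrac43v_\star.$$

We may take $K=4K_0+20n/\eta+2$.

Adding the single example $e_i+e_\star$ to client $i$ is an attack of level $\varepsilon$, and it raises that client's test value by exactly $\varepsilon$. If this deactivates the client, the poison does not enter the global model.

**Proof of (a).** Let $T=2^{dq}-1$ for a large integer $q$. Tracks $1,\dots,d$ jointly send a de Bruijn sequence of order $q$, starting just after its all-zero word. We enforce activity and inactivity with the values $-2$ and 3. The one exception is the scheduled client of track 0, which has value $v_t\in[-2,3]$ in round $t<T$.

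Whatever track 0 sends, (9) shows that models from different rounds $0,\dots,T$ are at least $\kappa\rho^q$ apart. The prescribed values depend only on the round and the client, so we may take $K_0=5\rho^{-q}/\kappa$. Thus $\Lambda$ is of order $\rho^{-q}$, and $T\ge c'\Lambda^{h-c_\rho}$ for some $c'=c'(N,\rho)>0$. At most $P2^{d+1}+1\le N$ weight vectors occur.

Draw the $v_t$ independently and uniformly from $[-2,3]$. The policy chooses the corresponding threshold $\theta_t\in[-1,2]$ without seeing $v_t$. Given the past, the event $v_t\le\theta_t<v_t+\varepsilon$ has probability $\varepsilon/5$. It occurs in some round with probability

$$1-(1-\varepsilon/5)^T\ge\tfrac1{10}\min\{1,T\varepsilon\}.$$

Fix values $v_t$ for which the probability over the policy's randomness is at least this large. The attacker poisons the scheduled client in the first such round. That client is deactivated, and the next global models differ by at least $(1-\delta)\omega$. □

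**Proof of (b).** Since $a>e^{-d/\lambda}$, we can fix an integer $m$ with $(1+\frac1{\lambda m})^{md}>1/a$. For a large integer $k_0$, define

$$k_s=k_{s-1}+\Big\lfloor\frac{k_{s-1}}{\lambda m}\Big\rfloor\qquad(1\le s\le md).$$

Put $k=k_{md}$, $T=mk$ and $\varepsilon=2^{-k}$. As $k_0\to\infty$, the ratio $k/k_0$ tends to $(1+\frac1{\lambda m})^{md}$. Hence $\varepsilon^a\le2^{-k_0}$ for large $k_0$. Consider $\tau\in[0,2^{-k_0})$, with binary digits $\tau_1,\tau_2,\dots$, using the terminating expansion when there is one.

*Schedule.* Track 0 sends a binary de Bruijn sequence of order $q=\lfloor k_0/\lambda\rfloor$, starting just after its all-zero word. For large $k_0$ we have $2^q>T$, so its last $q$ bits identify the round among $0,\dots,T$.

Divide the rounds before $T$ into frames $1,\dots,k$ of length $m$. A *channel* is a pair consisting of a track in $\{1,\dots,d\}$ and a position within a frame. Number the channels $1,\dots,md$. Channel $s$ sends:

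- 0 in frames up to $k_{s-1}$;
- the digit $\tau_j$ in frame $j\in(k_{s-1},k_s]$, which we call *measuring* that digit;
- the same digits periodically afterwards.

Digits are measured in increasing order. Once measured, digit $j$ is resent every $m(k_s-k_{s-1})\le j/\lambda$ rounds.

*Test values.* Before round $t\le T$, the first $k_0$ digits and those already measured place $\tau$ in a dyadic interval $[A_t,B_t)$. Prescribe the value $A_t$ to activate a client, $B_t$ to deactivate it, and $(A_t+B_t)/2$ to measure the next digit. These values produce the schedule. Both they and the current model depend only on $t$ and the known digits.

We check that the prescriptions are well defined and Lipschitz. For two different rounds, the values differ by at most $2^{-k_0}$. By (9) and track 0, the models differ by at least $\kappa\rho^q\ge\kappa2^{-k_0}$.

For the same round and two thresholds whose known digits first differ at position $j$, the values differ by at most $2^{1-j}$. That digit was sent within the last $j/\lambda$ rounds, so the models differ by at least $\kappa2^{-j}$. Hence $K_0=2/\kappa$ works, independently of $\varepsilon$.

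If instead $\tau\ge2^{-k_0}$, all clients are active in round 0 and the model enters $E_1$. Over all thresholds, at most $P2^{d+1}+2\le N$ weight vectors therefore occur in clean runs.

*Attack.* In round $T$, flag has value $A_T$, and $A_T\le\tau<A_T+\varepsilon$. One poisoned example deactivates it, so the attacked run enters $E_0$ while the clean run enters $E_1$. The flag coordinate stays at 0 in the attacked run and converges to $1/(n_0+2)\ge1/n$ in the clean run. □
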